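# The Price of Commitment for Independently Activated Covering Constraints with Submodular Cost Is Θ(√(Δ/log Δ))

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic monotone covering, one commits to a way of satisfying each constraint before learning which constraints are active. This paper determines how much that commitment can cost, compared with the expected optimum in hindsight. Suppose the activations are independent, the cost is non-negative, non-decreasing and submodular, and each constraint is an arbitrary monotone condition on at most $\Delta$ variables. Then the worst-case ratio is $\Theta(\sqrt{\Delta/\log\Delta})$, however many variables and constraints there are.

The same bound is tight for online covering with independent requests from known distributions. For set cover and non-metric facility location the worst-case ratio drops to $\Theta(\log\Delta/\log\log\Delta)$. All of these bounds allow unlimited computation.

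## 1 Introduction

A basic aim of optimization under uncertainty is to separate two sources of loss: limited computation and limited knowledge. When an algorithm loses some factor, how much of it is the price of deciding too early?

We ask this about the *probabilistic monotone covering* problem of Koufogiannakis and Young [11, §4], with no first-stage objective. An instance has a non-negative, non-decreasing, submodular cost $c:\mathbb R^n_+\to\mathbb R_+$ and a finite collection $\mathcal C$ of constraints. Each $S\in\mathcal C$ is a non-empty, upward-closed subset of $\mathbb R^n_+$ that depends on a set $\mathsf{vars}(S)$ of at most $\Delta$ variables. Each $S$ is independently *active* with probability $p_S$. A vector $x^S\in S$ must be chosen for every $S$ before the set $N$ of active constraints is revealed. Writing $\vee$ for the component-wise maximum, let

$$\mathsf{commit}=\inf_{(x^S)}\;\mathbb E\,c\Big(\bigvee_{S\in N}x^S\Big),\qquad \mathsf{opt}=\mathbb E\,\inf\{c(x): x\in S\ \ \forall S\in N\}.$$

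The greedy algorithm of [11] approximates $\mathsf{commit}$ within a factor $\Delta$. Our subject is the *price of commitment*, $\mathsf{commit}/\mathsf{opt}$.

Our upper bounds hold in a slightly wider model. The constraints are partitioned into independent *groups*. In each group at most one constraint is active, namely $S$ with probability $p_S$, and a constraint may have copies in several groups. This includes independent draws from any finitely supported distributions (the *prophet* model). Our lower bounds use only singleton groups.

| problem | bound on $\mathsf{commit}/\mathsf{opt}$ | where | comment |
|---|---|---|---|
| SET COVER, i.i.d. draws | $O(\log mu)$; $\Omega(\log m/\log\log m)$ | [6] | $m$ sets, $u$ elements; poly. time |
| SET COVER, FACILITY LOCATION | $O(\log mT)$ | [8] | $T$ draws; poly. time |
| MONOTONE COVER | $2\Delta$ | [11] with [8] | greedy on a sample |
| MONOTONE COVER | $\Theta(\sqrt{\Delta/\log\Delta})$ | §2–4, §6 | new |
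| SET COVER, FACILITY LOCATION | $\Theta(\log\Delta/\log\log\Delta)$ | §5, §6 | new upper bound; any submodular cost |

**Fig. 1.** The price of commitment under independent requests.

For set cover the ratio has been studied under the name *universal stochastic optimization*. Grandoni et al. [6] gave a logarithmic bound for identically distributed draws. Gupta, Kehne and Levin [8] extended it to non-identical draws, facility location and multicover. Adamczyk et al. [1], like [11], use $\mathsf{commit}$ as the benchmark. The bounds of [6, 8] grow with the size of the instance and do not cover arbitrary constraints. For those, the best earlier bound we know is $2\Delta$, obtained by feeding the greedy algorithm to the reduction of [8].

**Theorem 1.** *For monotone covering with submodular cost, independent activations and $\Delta\ge2$,*
$$\mathsf{commit}=O\big(\sqrt{\Delta/\log\Delta}\,\big)\cdot\mathsf{opt}.$$
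*This is tight up to a constant factor, even with $\{0,1\}$ variables, unit linear costs, and at most $\Delta$ variables in all.*

Section 2 reduces the upper bound to two lemmas, which Sections 3 and 4 prove. Section 5 treats constraints that can be met in few minimal ways, such as those of set cover. Section 6 gives the lower bounds. Section 7 draws the consequences for online algorithms and relates the proof to earlier methods.

**What is not claimed.** Theorem 1 is an existence result, and its constants are not optimized. A commitment meeting its bound cannot in general be found in polynomial time unless P = NP. Indeed, with every $p_S=1$ it would approximate set cover within $o(\Delta)$, whereas a factor $\Delta-1-\varepsilon$ is NP-hard for each fixed $\Delta\ge3$ [2].

Independence cannot be dropped. Consider vertex cover in the complete graph $K_n$, and activate the edges at one uniformly random vertex. Then $\mathsf{opt}=1$ and $\mathsf{commit}\ge(n-1)/2$.

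## 2 Bases, Budgets, and the Upper Bound

Subtracting a constant, assume $c(\mathbf 0)=0$. Fix any rule $X=X(N)$ that returns a vector satisfying all active constraints, and let $\Gamma=\mathbb E\,c(X)$. It suffices to bound $\mathsf{commit}$ in terms of $\Gamma$. Since $\Delta$ is only an upper bound on $|\mathsf{vars}(S)|$, we may assume it is large.

Fix a *grid*: a product of finite subsets of $\mathbb R_+$ containing $\mathbf 0$, every $X(N)$, and a point of every constraint. All solutions below lie in the grid. Let $x_S$ be $x$ with the coordinates outside $\mathsf{vars}(S)$ set to zero. Write $|\cdot|$ for the $\ell_1$ norm of a vector, and $p(Q)=\sum_{S\in Q}p_S$. Define

$$c(y\mid x)=c(x\vee y)-c(x),\qquad \mathsf{dist}(x,S)=\min_{y\in S}c(y\mid x),\qquad D(x)=\sum_S p_S\,\mathsf{dist}(x,S).$$

Because $c$ is submodular and non-decreasing, all three are non-increasing in $x$. It follows that $\mathsf{dist}(x,S)\le c(y\mid x)+\mathsf{dist}(y,S)$. We call $D(x)$ the *backup cost* of the *base* $x$.

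**Observation 1.** *For every base $B$, $\mathsf{commit}\le c(B)+D(B)$.*

*Proof.* Let $x^S$ attain $\mathsf{dist}(B,S)$. Then $c(\bigvee_{S\in N}x^S)\le c(B)+\sum_{S\in N}c(x^S\mid B)$. ∎

We build a good base in two stages.

**Lemma 1.** *Some base $B$ has $c(B)\le8\Gamma$ and $D(B)\le8\Delta\Gamma$.*

**Lemma 2.** *There is a constant $C\ge1$ such that the following holds for all large $\Delta$. If $\Gamma>0$ and $D(B)=\kappa\Gamma$ with $\kappa\ge C\sqrt{\Delta/\ln\Delta}$, then some $B'\ge B$ has*
$$D(B')\le D(B)/2\qquad\text{and}\qquad c(B'\mid B)=O\Big(\frac{\Delta}{\kappa\ln\Delta}+\Delta^{1/4}\Big)\Gamma .$$

*Proof of Thm. 1 (upper bound).* Start with the base from Lemma 1, which already suffices if $\Gamma=0$. Let $\kappa^*=C\sqrt{\Delta/\ln\Delta}$, and apply Lemma 2 while $\kappa\ge\kappa^*$. There are $O(\log\Delta)$ rounds, and their values of $1/\kappa$ sum to at most $2/\kappa^*$. The final base has $D(B)\le\kappa^*\Gamma$ and
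$$c(B)\le 8\Gamma+O\Big(\frac{\Delta}{\kappa^*\ln\Delta}+\Delta^{1/4}\log\Delta\Big)\Gamma=O(\kappa^*)\,\Gamma.$$
Now apply Observation 1. ∎

The rest of this section collects three tools.

**Budgets.** The subroutine $\mathsf{spend}(x,S,\lambda)$ takes a budget $\lambda_j\ge0$ for each $j\in\mathsf{vars}(S)$. It visits these variables in increasing order of index. It raises each $x_j$ to the largest grid value that increases the current cost by at most $\lambda_j$. This is a sequential form of the greedy step of [11], with a separate step size for each variable.

**Lemma 3.**
*(a) $\mathsf{spend}(x,S,\lambda)$ increases the cost by at most $|\lambda|$.*
*(b) Its output is non-decreasing in $x$ and in $\lambda$.*
*(c) For all $x,y$ there is a $\lambda$ with $|\lambda|=c(y_S\mid x)$ and $\mathsf{spend}(x,S,\lambda)\ge x\vee y_S$.*

*Proof.* Part (a) is immediate. For (b), it suffices to treat one variable $j$. If $x\le x'$ and budget $\lambda_j$ raises $x_j$ to $v$, then $c(ve_j\mid x')\le c(ve_j\mid x)\le\lambda_j$. So any budget of at least $\lambda_j$ brings $x'_j$ to at least $v$.

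For (c), pass from $x$ to $x\vee y_S$ one variable at a time, and let $\lambda_j$ be the cost of the move in variable $j$. By the one-variable case of (b) and induction, $\mathsf{spend}$ stays above this sequence. ∎

**Absorbing patches.** Sampling turns a family of patches, one per constraint, into a single base.

**Lemma 4.** *Fix $B$ and vectors $y^S$ for $S\in\mathcal C$. Let $B'=B\vee\bigvee_{S\in N}y^S$. Then*
$$\mathbb E\,D(B')\le\mathbb E\,c(B'\mid B)+\sum_Sp_S\,\mathsf{dist}(y^S,S).$$

*Proof.* Build $B'$ one group at a time, and let $B^S\le B'$ be the vector just before the group of $S$. It is independent of that group. Hence
$$\mathbb E\,c(B'\mid B)=\sum_Sp_S\,\mathbb E\,c(y^S\mid B^S)\ge\sum_Sp_S\,\mathbb E\,c(y^S\mid B').$$
Finish with $\mathsf{dist}(B',S)\le c(y^S\mid B')+\mathsf{dist}(y^S,S)$. ∎

**Records.** A *record* $Z=Z(N)$ is a list of active constraints together with some extra data. For each possible value $z$, let $A_z$ be the event that all constraints listed in $z$ are active. A set $Q\subseteq\mathcal C$ *avoids* $z$ if it is disjoint from the groups of the listed constraints.

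**Lemma 5.** *Let weights $w(z)>0$ satisfy $\sum_zw(z)\Pr[A_z]\le e^b$. Let $f_z(N)>0$ satisfy $\mathbb E[f_z\mid A_z]\le1$ for each $z$. Then*
$$\mathbb E\ln f_Z\le b+\mathbb E\ln(1/w(Z)).$$
*The condition on $f_z$ holds for $\exp\big(t|N\cap Q|-(e^t-1)p(Q)\big)$ whenever $t\in\mathbb R$ and $Q$ is a fixed set avoiding $z$. It therefore holds for any average of such functions.*

*Proof.* We have $\mathbb E[w(Z)f_Z]\le\sum_zw(z)\,\mathbb E[\mathbf 1_{A_z}f_z]\le e^b$. Apply Jensen's inequality. For the second claim, conditioning on $A_z$ does not affect the groups that meet $Q$. Each such group $G$ contributes a factor $1+(e^t-1)p(Q\cap G)\le\exp((e^t-1)p(Q\cap G))$ to the expectation of $e^{t|N\cap Q|}$. ∎

## 3 A First Base by Greedy Probing (Alg. 1)

Fix a countable alphabet with a positive probability distribution $w$. Fix also a rule $\mathsf{next}(x,S,a)\ge x$, where $a$ is a symbol.

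> **greedy probing** (alg. 1)
> 1. Let $x\leftarrow\mathbf 0$ and $\mathcal R\leftarrow\mathcal C$.
> 2. While some constraint in $\mathcal R$ is at positive distance from $x$:
>    - *Probe* the $S\in\mathcal R$ that maximizes $d=\mathsf{dist}(x,S)$, breaking ties in a fixed order.
>    - If $S$ is inactive, delete it from $\mathcal R$.
>    - Otherwise (a *hit*), delete its whole group, read a symbol $a$, and let $x\leftarrow\mathsf{next}(x,S,a)$.
> 3. Return $x$.

**Lemma 6.** *Even if the symbols are an arbitrary function of $N$, the output satisfies*
$$\mathbb E\,D(x)\le\mathbb E\sum_{\text{hits}}d\,\big(3+2\ln(1/w(a))\big).$$

*Proof.* The values $d$ are non-increasing during a run. Every deleted constraint ends at distance at most the value of $d$ at its deletion, and every other constraint ends at distance zero. Each group has total probability at most 1, so
$$D(x)\le\sum_{\text{probes}}p_S\,d+\sum_{\text{hits}}d.\tag{1}$$

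Fix $\tau>0$ and stop the run just before its first probe with $d\le\tau$. For this stopped run, let $P$ be the sum of $p_S$ over the probes, $k$ the number of hits, and $\ell$ the sum of $\ln(1/w(a))$ over the hits.

First suppose the symbols are drawn independently from $w$, independently of $N$. Given the past, a probe of $S$ hits with some probability $q\ge p_S$, since all earlier probes in its group missed. As $e^{p_S/2}(1-q+q/e)\le1$, the quantity $e^{P/2-k}$ evolves as a supermartingale. Its final expectation is at most 1.

Now fix $N$. With probability $e^{-\ell}$, the random symbols agree with the $k$ actual symbols, and then the two stopped runs coincide. So for the actual run, $\mathbb E\,e^{P/2-k-\ell}\le1$. By Jensen's inequality, $\mathbb EP\le2\,\mathbb E[k+\ell]$. Integrating over $\tau>0$ gives
$$\mathbb E\sum_{\text{probes}}p_Sd\le2\,\mathbb E\sum_{\text{hits}}d\,\big(1+\ln(1/w(a))\big).$$
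Combine this with (1). ∎

*Proof of Lemma 1.* Use the alphabet $\{1,2,\dots\}^\Delta$ with $w(a)=2^{-|a|}$. Let $\mathsf{next}(x,S,a)=\mathsf{spend}(x,S,ad/\Delta)$, where $d=\mathsf{dist}(x,S)$ and surplus coordinates of $a$ are ignored.

At a hit, let $m=c(X_S\mid x)$. Since $X_S\in S$, we have $m\ge d$. Take $\lambda$ from Lemma 3(c) with $y=X$, padded with zeros, and choose $a_j=\lfloor\Delta\lambda_j/d\rfloor+1$. Then $|a|\le2\Delta m/d$. So the step costs at most $2m$, and
$$d\,\big(3+2\ln(1/w(a))\big)\le 3m+4\Delta m\ln 2\le6\Delta m.$$

The new vector dominates $x\vee X_S$, so the residual $c(X\mid x)$ falls by at least $m$. Hence the values $m$ sum to at most $c(X)$. By Lemma 6, $\mathbb E[c(x)+D(x)/\Delta]\le8\Gamma$. Take $B$ to be an outcome that does at least as well as this expectation. ∎

## 4 Halving the Backup Cost (Alg. 2)

This section proves Lemma 2. Here is the idea. A few active constraints, with their budgets, describe $X$ well enough. Adding noise to the budgets, at cost $O(\Delta/s)\Gamma$, leaves only about $s$ nats of information per listed constraint (suitably weighted).

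If the noisy solution nearly satisfies a constraint with probability at most $\Delta^{-1/8}$, then activating that constraint accounts for $\Omega(\ln\Delta)$ nats. So such constraints are a small minority when $s$ is a small multiple of $\kappa\ln\Delta$.

The remaining constraints could be handled by about $\Delta^{1/8}$ independent noisy solutions, but we cannot afford to buy the noise that often. The next lemma shows that one enlarged copy of the noise is almost as good.

**Lemma 7.** *Let $\xi$ have independent exponential coordinates of mean 1, and let $F$ be a closed set with $\Pr[\xi\in F]=\varphi>0$. Then*
$$\mathbb E\,\inf_{u\in F}\sum_j(u_j-4-2\xi_j)^+\le2\ln(1/\varphi).$$

*Proof.* First let $\nu$ be a law on $\mathbb R_+$ with density $f(v)e^{-v}$. Its relative entropy with respect to the exponential law is
$$\mathrm{KL}(\nu)=\int_0^\infty(f\ln f-f+1)\,e^{-v}\,dv,$$
and the integrand is non-negative. Couple $u\sim\nu$ monotonically with an exponential $\xi$. Then
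$$\mathbb E(u-4-2\xi)^+=\int_4^\infty\big(\Pr[u>y]-e^{2-y/2}\big)^+dy .$$
Let $G(v)=\frac12e^{2+v/2}$, so that $\int_y^\infty G(v)e^{-v}dv=e^{2-y/2}$. The last integrand is then at most $\int_y^\infty f\,\mathbf 1[f>G]\,e^{-v}dv$. Hence
$$\mathbb E(u-4-2\xi)^+\le\int_0^\infty v\,f\,\mathbf 1[f>G]\,e^{-v}dv .$$
Where $f>G$, we have $f\ln f-f+1\ge f(1-\ln2+v/2)\ge fv/2$. So the right-hand side is at most $2\,\mathrm{KL}(\nu)$.

In general, let $\nu$ be the law of $\xi$ conditioned on $F$, which has relative entropy $\ln(1/\varphi)$. Generate $u\sim\nu$ one coordinate at a time, coupling $u_j$ monotonically with $\xi_j$ given $u_1,\dots,u_{j-1}$. Sum the one-dimensional bounds using the chain rule for relative entropy. ∎

**Setup.** Write $D=D(B)=\kappa\Gamma$, and set
$$W=\Delta^{1/8},\qquad s=2^{-14}\kappa\ln\Delta .$$
Ignore constraints at distance zero from $B$, since they stay at distance zero. Give each other constraint $S$ a *level* $\tau_S$, the integer power of two with
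$$\mathsf{dist}(B,S)/16<\tau_S\le\mathsf{dist}(B,S)/8.$$
Let $\mu_S=\tau_S/s$ and $M=\sum_Sp_S\tau_S\le D/8$. Below, $o(\cdot)$ is as $\Delta\to\infty$, uniformly over instances and over $\kappa\ge\sqrt{\Delta/\ln\Delta}$.

**Describing $X$.** Start with $x=B$ and scan the active constraints in a fixed order of non-increasing level. At constraint $R$, let $m_R=c(X_R\mid x)$. If $m_R>\tau_R$, then *keep* $R$: note a budget vector $\lambda_R$ from Lemma 3(c), with $|\lambda_R|=m_R$, and replace $x$ by $x\vee X_R$. Let $\mathcal K$ be the list of kept constraints. Telescoping gives
$$\sum_{R\in\mathcal K}\tau_R\le\sum_{R\in\mathcal K}m_R\le c(X).\tag{2}$$

For a list $\mathcal K'$ and budgets $v=(v_R)_{R\in\mathcal K'}$, let $Y(\mathcal K',v)$ be the result of starting at $B$ and spending these budgets in order. By Lemma 3, $Y$ is non-decreasing in $v$, and $c(Y\mid B)\le|v|$.

Fix a level $\tau$. Let $\mathcal K_\tau$ be the prefix of $\mathcal K$ consisting of constraints of level at least $\tau$. Call $R\in\mathcal K_\tau$ *far* if $\tau_R>W\tau$, and *near* otherwise. We use the following objects.

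- The record $Z_\tau$ consists of $\mathcal K_\tau$ and the integer vectors $g_R=\lfloor\lambda_R/\mu_R\rfloor$ for far $R$.
- The vector $\lambda^\tau$ consists of the budgets $\lambda_R$ for near $R$.
- The noise $U$ has the same coordinates as $\lambda^\tau$. They are fresh independent exponentials, with mean $\mu_R$ on the coordinates of $R$.

Let $z$ be a possible value of $Z_\tau$, and let $S$ have level $\tau$. Give each far $R$ the budgets $\mu_R(g_R+\mathbf 1)$. Let $F_S(z)$ be the set of near budgets for which the resulting $Y$ has $\mathsf{dist}(Y,S)\le\tau$.

This set is upward closed. It is a finite union of closed orthants, because lowering each budget to the amount actually spent leaves $Y$ unchanged, and the grid is finite. Moreover,
$$\lambda^\tau\in F_S(Z_\tau)\quad\text{for every active $S$ of level }\tau.\tag{3}$$
Indeed, all budgets are then at least $\lambda_R$, so $Y$ dominates the vector $x$ at the end of the scan of level $\tau$. That vector either satisfies $S$ or is within distance $m_S\le\tau$ of it.

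Call $S$ *hard for $z$* if
$$\Pr[\lambda^\tau+U\in F_S(z)\mid Z_\tau=z]\le1/W .$$
Call $S$ *hard* if it is hard for the realized value of $Z_{\tau_S}$.

**Lemma 8.** $\ \mathbb E\sum_{S\text{ hard}}p_S\tau_S\le(1/256+o(1))\,D$.

*Proof.* Fix $\tau$, and write $Z=Z_\tau$ and $P_\tau=p(\{S:\tau_S\ge\tau\})$. Give a record $z$ that lists $k$ constraints the weight
$$w(z)=\Delta^{-k}\prod_{R\text{ far}}\tfrac12(2\Delta)^{-|g_R|}.$$
Summing one factor of the product over all $g_R$ gives at most $\frac12(1-\frac1{2\Delta})^{-\Delta}\le1$. Therefore
$$\sum_zw(z)\Pr[A_z]\le\prod_{S:\,\tau_S\ge\tau}(1+p_S/\Delta)\le e^{P_\tau/\Delta}.$$
Define
$$I_\tau=P_\tau/\Delta+\mathbb E\ln(1/w(Z)),\qquad J_\tau=\mathbb E\sum_{R\text{ near}}m_R/\mu_R .$$
Let $H(z)$ consist of the level-$\tau$ constraints that are hard for $z$ and lie outside the groups of its listed constraints. Put $h=\mathbb E\,p(H(Z))$ and $\alpha=\mathbb E|N\cap H(Z)|$. We apply Lemma 5 twice.

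First take $t=-1$ and $Q=H(z)$. Since $1-1/e\ge1/2$, this gives
$$h/2-\alpha\le I_\tau.\tag{4}$$

Next take $t=\ln W$. Let $Q(z,v)=\{S\in H(z):v\in F_S(z)\}$ and
$$f_z=\mathbb E_U\exp\big(t\,|N\cap Q(z,U)|-(W-1)\,p(Q(z,U))\big).$$
Fix $N$. The event $U\ge\lambda^\tau$ has probability $\exp(-\sum_{R\text{ near}}m_R/\mu_R)$. By memorylessness, conditioned on this event $U$ is distributed as $\lambda^\tau+U$. By (3), $Q(Z,\lambda^\tau+U)$ contains all of $N\cap H(Z)$. Jensen's inequality now gives
$$\ln f_Z\ge-\sum_{R\text{ near}}\frac{m_R}{\mu_R}+t\,|N\cap H(Z)|-W\,\mathbb E_U\,p\big(Q(Z,\lambda^\tau+U)\big).$$
By the definition of hardness, $\mathbb E\,p(Q(Z,\lambda^\tau+U))\le h/W$. Taking expectations and using Lemma 5,
$$t\alpha\le h+I_\tau+J_\tau.\tag{5}$$

For large $\Delta$ we have $t\ge4$, and then (4) and (5) imply $h\le5I_\tau+4J_\tau/t$. The hard constraints of level $\tau$ outside $H(Z)$ have total probability at most $|\mathcal K_\tau|\le\ln(1/w(Z))$. So the expected total probability of all hard constraints of level $\tau$ is at most $6I_\tau+4J_\tau/t$.

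It remains to multiply by $\tau$ and sum over the levels. For a kept $R$, the levels at which it is listed sum to at most $2\tau_R$. Those at which it is far sum to at most $2\tau_R/W$. Also $|g_R|\le m_R/\mu_R=sm_R/\tau_R$. So (2) gives
$$\sum_\tau\tau J_\tau\le2s\Gamma,\qquad \sum_\tau\tau I_\tau\le\frac{2M}\Delta+2\Gamma\ln(2\Delta)+\frac{2s\Gamma}W\ln(2\Delta).$$
Since $\Gamma=D/\kappa$ and $s\Gamma=2^{-14}D\ln\Delta$, the second sum is $o(D)$. Since $t=(\ln\Delta)/8$, the first contributes at most $8s\Gamma/t=D/256$. ∎

We can now build $B'$. For $S$ of level $\tau$ and near budgets $v$, let $\varphi_S(v)=\Pr_U[v+U\in F_S(Z_\tau)]$.

> **halving the backup cost** (alg. 2)
> 1. Sample $N$. Compute $\mathcal K$, $\lambda$, and the records $Z_\tau$.
> 2. For each level $\tau$, draw $\rho=\lceil8W\rceil$ independent copies $\lambda^{\tau,1},\dots,\lambda^{\tau,\rho}$ from the conditional law of $\lambda^\tau$ given $Z_\tau$.
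> 3. For each $R\in\mathcal K$, draw a vector $\xi_R$ of independent mean-1 exponentials, and let
> $$\Lambda_R=\lambda_R+\mu_R(4\cdot\mathbf 1+2\xi_R)+\sum_{\tau:\,R\text{ near at }\tau}\ \sum_{i=1}^\rho\lambda_R^{\tau,i}.$$
> 4. Call $S$, of level $\tau$, *served* if $\varphi_S(\lambda^{\tau,i})\ge1/(2W)$ for some $i$. For served $S$, let $\theta^S\ge0$ be a vector of least norm, supported on the near coordinates, such that the near part of $\Lambda+\theta^S$ lies in $F_S(Z_\tau)$. Let $y^S=Y(\mathcal K,\Lambda+\theta^S)$.
> 5. For every other $S$, let $\theta^S=0$ and $y^S=B$.
> 6. Sample an independent active set $N'$. Return $B'=B\vee\bigvee_{S\in N'}y^S$.

*Proof of Lemma 2.* We bound the expected cost of $B'$, then its expected backup cost.

*Cost.* Each pair $(Z_\tau,\lambda^{\tau,i})$ has the same law as $(Z_\tau,\lambda^\tau)$. A kept constraint is near at no more than $1+\log_2W$ levels. So (2) gives
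$$\mathbb E|\Lambda|\le\big(1+6\Delta/s+\rho(1+\log_2W)\big)\Gamma .$$

Condition on steps 1 and 2, and suppose $S$ is served by the copy $v$. Write $\mu u$ for $u$ scaled by $\mu_R$ on the coordinates of each near $R$. The set $F=\{u\ge0:v+\mu u\in F_S(Z_{\tau_S})\}$ has probability at least $1/(2W)$ under mean-1 exponentials.

On the near coordinates, $\Lambda\ge v+\mu(4\cdot\mathbf 1+2\xi)$. Hence for any $u\in F$, the vector $\mu(u-4\cdot\mathbf 1-2\xi)^+$ is a candidate for $\theta^S$. Near constraints have $\mu_R\le W\tau_S/s$, so Lemma 7 gives
$$\mathbb E|\theta^S|\le2W\ln(2W)\,\tau_S/s.$$

By monotonicity, $B'\le Y(\mathcal K,\Lambda+\sum_{S\in N'}\theta^S)$. Since $M/s=O(\Gamma/\ln\Delta)$,
$$\gamma:=\mathbb E\,c(B'\mid B)\le\mathbb E|\Lambda|+2W\ln(2W)\frac Ms=O\Big(\frac\Delta{\kappa\ln\Delta}+\Delta^{1/4}\Big)\Gamma .$$
In particular $\gamma/D=O(1/C^2)+o(1)$. This is at most $1/24$ when $C$ and $\Delta$ are large.

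*Backup cost.* Every far $R$ has $\Lambda_R\ge\lambda_R+\mu_R\mathbf 1\ge\mu_R(g_R+\mathbf 1)$. Spending on the constraints after the prefix $\mathcal K_{\tau_S}$ only raises $Y$. Thus each served $S$ has $\mathsf{dist}(y^S,S)\le\tau_S$.

Suppose $S$ has level $\tau$ and is not hard for $z$. Given $Z_\tau=z$, the variable $\varphi_S(\lambda^\tau)\in[0,1]$ has mean above $1/W$. So it is at least $1/(2W)$ with probability at least $1/(2W)$. Hence $S$ is unserved with conditional probability at most $e^{-\rho/(2W)}\le e^{-4}<1/16$.

Apply Lemma 4 to $N'$, conditionally on steps 1–5. Served constraints contribute at most $M\le D/8$. Unserved constraints that are not hard contribute at most $D/16$ in expectation. Since $\mathsf{dist}(B,S)<16\tau_S$, Lemma 8 shows that unserved hard constraints contribute at most $(1/16+o(1))D$. Therefore, for large $\Delta$,
$$\mathbb E\,D(B')\le\Big(\frac1{24}+\frac18+\frac1{16}+\frac1{16}+o(1)\Big)D\le\frac D3 .$$

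By Markov's inequality, $\Pr[D(B')>D/2]\le2/3$ and $\Pr[c(B'\mid B)>4\gamma]\le1/4$. Some outcome avoids both events. ∎

## 5 Set Cover, Facility Location, and Constraints with Few Options

Say that $S$ has $L$ *options* if it is the union of at most $L$ sets of the form $\{x:x\ge o\}$. In set cover, $L=\Delta$ is the maximum frequency. In the submodular formulation of facility location [11, Thm. 2], $L=\Delta$ is the maximum number of facilities available to a customer. Add all options $o$ to the grid.

**Theorem 2.** *Suppose the cost is submodular, activations are independent, and each constraint has at most $L\ge3$ options. For any rule $X$ as in Section 2, let $B$ be the join of $r=\lceil\sqrt{\ln L}\,\rceil$ independent samples of $X$. Then*
$$\mathbb E[c(B)+D(B)]=O(\ln L/\ln\ln L)\,\Gamma .$$
*Hence $\mathsf{commit}=O(\ln L/\ln\ln L)\cdot\mathsf{opt}$. This is tight already for unweighted set cover.*

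*Proof (upper bound).* Run Alg. 1 with the uniform distribution on $L$ symbols, where $\mathsf{next}$ joins $x$ with the named option. At each hit, name an option that lies below $X$. Each hit costs at least $d$, and the output is at most $X$. So Lemma 6 gives
$$\mathbb E\,D(X)\le(3+2\ln L)\,\Gamma.\tag{6}$$
This proves the theorem for bounded $L$, so assume $L$ is large.

Let $\eta=r^{-1/2}$ and $t=\ln(1/\eta)\ge3$. Let $\tau_S$ be the least value with $\Pr[\mathsf{dist}(X,S)\le\tau_S]\ge\eta$. Then $\Pr[\mathsf{dist}(X,S)<\tau_S]\le\eta$.

Starting from $x=\mathbf 0$, scan the active constraints with $\tau_S>0$ in a fixed order of non-increasing $\tau_S$. If $\mathsf{dist}(x,S)\ge\tau_S$, keep $S$ and join $x$ with an option of $S$ below $X$. The kept values $\tau_S$ sum to at most $c(X)$.

Fix $\tau>0$ and let $P=p(\{S:\tau_S>\tau\})$. Let the record $Z$ list the kept constraints with $\tau_S>\tau$, together with their chosen options, and let $k$ be its expected length. Give a record of length $i$ the weight $L^{-i}$. Then Lemma 5 applies with $b=P$.

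Let $Q(z)$ consist of the constraints with $\tau_S>\tau$, outside the groups listed in $z$, whose distance from the join of the listed options is less than $\tau_S$. Every unlisted active constraint with $\tau_S>\tau$ lies in $Q(Z)$, so $\mathbb E|N\cap Q(Z)|=P-k$. The listed options lie below $X$, so $\mathbb E\,p(Q(Z))\le\eta P$. Lemma 5 gives
$$t(P-k)-P\le P+k\ln L.$$
Rearranging and integrating over $\tau$,
$$\sum_Sp_S\tau_S\le\frac{t+\ln L}{t-2}\,\Gamma=O(\ln L/\ln\ln L)\,\Gamma .$$

Finally, $\mathsf{dist}(B,S)\le\tau_S$ unless the last $r-1$ samples are all farther than $\tau_S$ from $S$. That event has probability at most $(1-\eta)^{r-1}$ and is independent of the first sample. By (6),
$$\mathbb E\,D(B)\le\sum_Sp_S\tau_S+(1-\eta)^{r-1}(3+2\ln L)\,\Gamma .$$
The last term is $o(\Gamma)$ as $L\to\infty$, and $\mathbb E\,c(B)\le r\Gamma$. ∎

## 6 Matching Lower Bounds

Fix an integer $r\ge4$. There are $r^2$ elements, each independently active with probability $1/r$. Let $\mathcal F$ be the family of all $r$-element subsets, so $|\mathcal F|\le r^{2r}$. The active elements can be covered by $\lceil|N|/r\rceil$ members of $\mathcal F$, which is at most 2 in expectation.

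Suppose each element $e$ is assigned in advance a set $T(e)\in\mathcal F$ containing it. Let $A$ be the number of distinct sets $T(e)$ with $e$ active. A set assigned to $a\le r$ elements is used with probability $1-(1-1/r)^a\ge a/(2r)$. Hence $\mathbb EA\ge r/2$.

*Proof of Thm. 2 (lower bound).* As a set-cover instance, this has ratio at least $r/4$ and frequency at most $r^{2r}$. Take the largest $r$ with $r^{2r}\le L$. (This example is known; see [6, 7].) ∎

For Theorem 1 we encode the same instance with far fewer variables. The encoding uses a union-expanding family, as in the online lower bound of Doron-Arad and Naor [3].

*Proof of Thm. 1 (lower bound).* Let $q=\lceil2r\log_2r\rceil$. Take $n=64rq$ variables of unit cost, divided into $q$ blocks of size $64r$. Give each $T\in\mathcal F$ a *codeword* consisting of one independent uniform variable from each block.

Fix $a\le r$ distinct sets and expose the $aq$ entries of their codewords in order. Each entry repeats an earlier one with conditional probability at most $1/64$. So the union has fewer than $aq/2$ variables with probability at most $2^{aq}64^{-aq/2}=4^{-aq}$. There are at most $2^{aq}$ choices of the $a$ sets, and $\sum_{a\ge1}2^{-aq}<1$. We can therefore fix the codewords so that, for every $a\le r$, any $a$ of them cover at least $aq/2$ variables.

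The constraint for element $e$ requires that, for some $T\ni e$, every variable in the codeword of $T$ be at least 1. Then $\mathsf{opt}\le2q$.

Any commitment determines an assignment $e\mapsto T(e)$ and pays at least $(q/2)\min(A,r)$. Since $A\le|N|$, and $|N|$ has mean $r$ and variance at most $r$,
$$\mathbb E\min(A,r)\ge\mathbb EA-\mathbb E(|N|-r)^+\ge r/2-\sqrt r/2\ge r/4 .$$
Thus $\mathsf{commit}/\mathsf{opt}\ge r/16$, with $n=\Theta(r^2\log r)$ variables. Take the largest $r$ for which $n\le\Delta$. ∎

## 7 Relation to Online and Sample-Compression Methods

**Online covering.** Reveal the groups in any fixed order. Let $\mathsf{online}$ be the best expected cost of an algorithm that knows the instance, may only raise variables, and must satisfy each active constraint on arrival. The following is the argument of [8, Thm. 3.1] in our notation.

**Observation 2.** $\ \mathsf{online}\le\mathsf{commit}\le2\cdot\mathsf{online}$.

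*Proof.* A commitment is an online algorithm. Conversely, take an online algorithm, which we may assume deterministic, and add its states to the grid. Let $B$ be its final vector and $B^S\le B$ its vector just before the group of $S$. If $S$ is active, the algorithm pays at least $\mathsf{dist}(B^S,S)$, and $B^S$ is independent of that event. So $\mathbb E\,c(B)\ge\mathbb E\,D(B)$. Apply Observation 1. ∎

**Corollary 1.** *With independent requests from known, finitely supported distributions, and unlimited computation, the optimal competitive ratio for online monotone covering with submodular cost is $\Theta(\sqrt{\Delta/\log\Delta})$.*

For example, a satisfiable monotone condition on $m$ Boolean variables is the same thing as a batch of elements in a set-cover instance with $m$ sets. So online set cover with independent batches from known distributions has optimal ratio $\Theta(\sqrt{m/\log m})$. For adversarial requests, Korman [10] gave a randomized $\tilde O(\sqrt m)$ bound in the unweighted case, and Doron-Arad and Naor [3] proved a lower bound of $\Omega(\sqrt m)$. The independent case is thus asymptotically easier than the adversarial one.

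**Sample compression.** Several ingredients above have earlier sources.

- Buying a solution to sampled requests and patching the rest goes back to boosted sampling [9] and to [5].
- Lemma 5 is a weighted form of the sample-compression argument of Littlestone and Warmuth [12].
- The budgets in Lemma 3(c) are Edmonds' marginal vectors [4].
- The charging in Lemma 1 is the residual-cost argument of [11].
- Lemma 7 follows the transportation method of Marton [13] and Talagrand [14].

Compression alone yields Lemma 1, which is still linear in $\Delta$. The improvement comes from adding noise to the budgets, resampling them conditionally on the kept constraints, and sharing one copy of the noise among all the resamples.
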